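\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\slr}{\ensuremath{SL(2,\mathbb{R})}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A one-entry proof of non-universality for\\ $SL(2,\mathbb{R})$-equivariant networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive semidefinite Gram matrix certifies that a polynomial is nonnegative, and the certificate of largest determinant is an \slr-equivariant function of the polynomial. Lawrence and Harris showed that their tensor product network cannot approximate this function, and that equivariant polynomials multiplied by invariants cannot either. Their proof follows monomials through the network, derives a sparsity pattern for the output, and compares it with the numerical solution of a semidefinite program. We give a proof of a few lines that needs none of these computations. At the input $x^{2d}+y^{2d}$, stretching the coordinate axes shows that one diagonal entry of the network's output is zero, whereas the target is positive definite. The argument covers the original degree $8$ example and every other even degree from $6$ on.
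\end{abstract}

\section{Introduction}

Equivariant networks are usually shown to be universal in two steps: the network represents equivariant polynomials, and these approximate continuous equivariant functions. \citet{LH} discovered that the second step fails for the non-compact group \slr. It fails for a function of practical interest, the map $f$ that sends a positive binary form to its sum of squares certificate of largest determinant. At the input $x^8+y^8$, their network stays a fixed distance from $f$, whatever its size and weights.

This failure can be seen in a single matrix entry. Stretch the input to $t^8x^8+t^{-8}y^8$. The invariants do not change, so everything the network computes is a polynomial in $t^8$ and $t^{-8}$. Equivariance requires the second diagonal entry of the output to be a constant times $t^{-4}$, so that constant is zero. A positive definite matrix has no zero on its diagonal.

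\subsection{Our Contributions}

We use this observation to reprove the non-universality theorem of \citet[Section 4.3]{LH} and its corollary. The original proof has three steps:
\begin{enumerate}
\item a lemma that transvectants preserve forms that are ``balanced mod $8$'', applied layer by layer;
\item a calculation of the sparsity pattern that the last layer produces from such forms;
\item a floating-point computation of $f(x^8+y^8)$, which violates that pattern.
\end{enumerate}
We replace the first two steps by one comparison of exponents, and the third by positive definiteness. The proof is therefore exact, and never evaluates $f$. It also gives the corollary directly, without the lemma that the network represents all equivariant polynomials. Finally, it works in every even degree from $6$ on, and this range cannot be extended (Appendix~\ref{app:low}).

\subsection{Related Work}

\textbf{Equivariant learning} The theorem, the example $x^8+y^8$, and the insight that a congruence on exponents forces zeros in the output are due to \citet{LH}, whose architecture adapts that of \citet{Bog}. Theirs is the only earlier proof we know of. We reach the same obstruction by a shorter route. For compact groups, equivariant polynomials do approximate all continuous equivariant maps \citep{Yar}, and \citet{LK} characterize what can be approximated with given polynomial invariants and covariants. \citet{HBB} observe that polynomial layers are automatically equivariant under the Zariski closure of the intended group, which is close to the interpretation we give after the proof.

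\textbf{Invariant theory and polynomial problems} Comparing weights under diagonal matrices is a classical technique for covariants of binary forms; see \citet{Olv}. It is also standard that the value of an equivariant map is fixed by the stabilizer of its input, both in invariant theory \citep[Remark 3.2]{Dom} and in machine learning \citep{SGM}. For sets of Gram matrices see \citet{CPSV}, and for analytic centers see \citet[\S 8.5]{BV}.

\section{Preliminaries}

\textbf{Binary forms} Let $V(k)$ be the space of real homogeneous polynomials of degree $k$ in $x,y$. A matrix $A\in\slr$ transforms $q\in V(k)$ into $q\circ A$. We write $\vec{x}^{[d]}$ for the column vector of monomials $m_i=x^iy^{d-i}$, $0\le i\le d$, and define $A^{[d]}$ by $(A\vec{x})^{[d]}=A^{[d]}\vec{x}^{[d]}$. Let $S^{d+1}$ be the space of real symmetric matrices with rows and columns indexed by $0,\dots,d$. Thus $Q_{11}$ is the \emph{second} diagonal entry of $Q$. We write $|Q|$ for the Frobenius norm; another norm would only change the constant in Theorem~\ref{thm:main}.

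\textbf{Equivariance} A map $\Phi$ from forms of degree $2d$ to $S^{d+1}$ is \emph{equivariant} if
\[
\Phi(p\circ A)=(A^{[d]})^T\,\Phi(p)\,A^{[d]}\qquad\text{for all }A\in\slr.
\]
We only use the stretches $A_t=\diag(t,t^{-1})$ with $t>0$. Since $A_t$ multiplies $m_i$ by $t^{2i-d}$, every equivariant map satisfies
\begin{equation}\label{eq:stretch}
\Phi(p\circ A_t)_{11}=t^{4-2d}\,\Phi(p)_{11}.
\end{equation}

\section{Task: The certificate of largest determinant}\label{sec:task}

A \emph{Gram matrix} of $p\in V(2d)$ is a matrix $Q\in S^{d+1}$ with $p=(\vec{x}^{[d]})^TQ\,\vec{x}^{[d]}$. For $p$ positive on $\R^2\setminus\{0\}$, the function to be learned is
\begin{equation}\label{eq:f}
f(p)=\operatorname{argmax}\,\{\log\det Q \;:\; Q\succeq0\text{ is a Gram matrix of }p\}.
\end{equation}
It is part of the setting of \citet{LH} that $f$ is well defined, continuous and equivariant. For completeness, Appendix~\ref{app:f} gives the standard proofs.

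The theorem needs only that \textbf{$f(p)$ is positive definite}. Singular matrices have objective value $-\infty$, so it is enough that $p$ has some positive definite Gram matrix. For small $\delta>0$, the form $p-\delta\sum_i m_i^2$ is still positive. Its linear factors then come in conjugate pairs, so it equals $(u+\mathrm{i}v)(u-\mathrm{i}v)=u^2+v^2$ for some $u,v\in V(d)$. Identifying $u,v$ with their coefficient vectors, $uu^T+vv^T+\delta I$ is a positive definite Gram matrix of $p$.

\section{\slr-equivariant architecture}

\subsection{Architecture details}

The network of \citet[Algorithm 1]{LH} starts from an input $p\in V(2d)$ and computes further forms by a fixed finite sequence of operations of three kinds:
\begin{itemize}
\item a \emph{transvectant} of two forms, which up to a constant is the bilinear map
\[
\psi_n(q,r)=\sum_{k=0}^n(-1)^k\binom nk
\frac{\partial^nq}{\partial x^{n-k}\partial y^k}\,\frac{\partial^nr}{\partial x^k\partial y^{n-k}};
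\]
\item a learned linear combination of forms of equal degree, which includes skip connections;
\item a learned multilayer perceptron (MLP) whose inputs and outputs are forms of degree $0$.
\end{itemize}
An equivariant linear last layer then maps the resulting forms, together with $p$, to a matrix $\N_W(p)\in S^{d+1}$. We let $W$ include the depth and the widths as well as the weights.

Every operation is equivariant by design: replacing the input $p$ by $p\circ A$ replaces each intermediate form $q$ by $q\circ A$. (For $A_t$ this is the chain rule, since each term of $\psi_n$ has $n$ derivatives in $x$ and $n$ in $y$.) In particular, $\N_W$ is equivariant, and the inputs and outputs of the MLPs are invariant.

\subsection{Lack of universality}

The case $d=4$ of the following statement is the theorem of \citet{LH}, with their choice of input.

\begin{thm}\label{thm:main}
Fix $d\ge3$ and let $p=x^{2d}+y^{2d}$. There is a constant $\epsilon>0$ such that $|f(p)-\N_W(p)|>\epsilon$ for every $W$. Hence the architecture is not universal.
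\end{thm}

\begin{proof}
Fix $W$, and run the network on $p\circ A_t=t^{2d}x^{2d}+t^{-2d}y^{2d}$. The MLPs see only invariants, so their outputs do not depend on $t$. All other operations are linear or bilinear. Hence $\N_W(p\circ A_t)_{11}=P(t^{2d},t^{-2d})$ for some polynomial $P$, and \eqref{eq:stretch} gives
\begin{equation}\label{eq:key}
P(t^{2d},t^{-2d})=t^{4-2d}\,\N_W(p)_{11}\qquad\text{for all }t>0.
\end{equation}
Every exponent on the left is a multiple of $2d$, but $4-2d$ is not, because $2d>4$. Distinct powers of $t$ are linearly independent, so $\N_W(p)_{11}=0$. Since $f(p)$ is positive definite,
\[
|f(p)-\N_W(p)|\ \ge\ f(p)_{11}\ >\ 0 .
\]
Take $\epsilon=f(p)_{11}/2$, which does not depend on $W$.
\end{proof}

The same comparison of exponents gives their corollary, which does not refer to any architecture.

\begin{cor}\label{cor:main}
Let $d\ge3$, and let $C$ be a compact set of positive forms containing $p=x^{2d}+y^{2d}$, such as $C=\{p\}$. The continuous equivariant function $f$ is not a pointwise limit on $C$ of finite sums $\sum_jh_j\Phi_j$, where the $\Phi_j$ are equivariant polynomial maps and the $h_j$ are arbitrary real-valued invariant functions.
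\end{cor}

\begin{proof}
Each $\Phi_j(p\circ A_t)_{11}$ is a polynomial in $t^{2d}$ and $t^{-2d}$, so $\Phi_j(p)_{11}=0$ as in \eqref{eq:key}. At $p$, every such sum therefore has $(1,1)$ entry zero, while $f(p)_{11}>0$.
\end{proof}

\textbf{Why do polynomials fail?} Equation~\eqref{eq:key} is an identity of Laurent polynomials, so it also holds at $t=e^{\pi\mathrm{i}/d}$. For this value, the complex matrix $A_t$ fixes $p$ and multiplies the $(1,1)$ entry by $t^4\ne1$. The network is thus forced to respect a symmetry of its input that lies outside \slr. The forms fixed by this matrix are exactly those that \citet{LH} call balanced mod $2d$. The function $f$ escapes the constraint because it can take roots: by \eqref{eq:stretch},
\[
f(sx^{2d}+s^{-1}y^{2d})_{11}=s^{2/d-1}f(p)_{11}\qquad(s>0).
\]

\textbf{Implications of the proof.} The choice of objective in \eqref{eq:f} played no role beyond positive definiteness. At $x^{2d}+y^{2d}$ the network cannot output any positive definite matrix, so it misses every target that selects an interior certificate. (The argument does not exclude the singular certificate $\diag(1,0,\dots,0,1)$.) The proof is also unchanged if the transvectants are replaced by other equivariant polynomial maps, or the MLPs by arbitrary functions of the invariants.

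\section{Conclusion}

The non-universality theorem follows from two facts about one matrix entry. Scaling forces it to be zero for the network, and positive definiteness forces it to be positive for the target. An equivariant architecture that approximates $f$ must therefore use some operation that is not polynomial along the orbits of the group. Nonlinear functions of invariants cannot supply one.

\appendix

\section{Technical Background and Details}

Appendix~\ref{app:f} verifies the properties of $f$ that the original statement takes as given. Appendices~\ref{app:const} and~\ref{app:low} are complements, and are not used in the proofs above.

\subsection{Standard properties of the target}\label{app:f}

Let $Z\subset S^{d+1}$ be the space of Gram matrices of the zero form, that is, the symmetric matrices whose antidiagonals all sum to zero.

\begin{prop}\label{prop:f}
On positive forms of degree $2d$, the function $f$ is well defined, equivariant and continuous. Its value $f(p)$ is the unique positive definite Gram matrix $Q$ of $p$ with $\tr(Q^{-1}K)=0$ for all $K\in Z$.
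\end{prop}

\begin{proof}
The integral $M$ of $\vec{x}^{[d]}(\vec{x}^{[d]})^T$ over the unit circle is positive definite, and every feasible $Q$ in \eqref{eq:f} satisfies $\tr(QM)=\int p$. The feasible set is therefore compact, and $\det$ attains its maximum on it. By Section~\ref{sec:task}, this maximum is positive. At $Q\succ0$, the first and second derivatives of $\log\det$ in a direction $K\ne0$ are $\tr(Q^{-1}K)$ and $-|Q^{-1/2}KQ^{-1/2}|^2<0$. Strict concavity gives uniqueness and the stated criterion.

The map $Q\mapsto(A^{[d]})^TQA^{[d]}$ is a bijection between the feasible sets for $p$ and $p\circ A$, and it multiplies determinants by a positive constant. So $f$ is equivariant.

Finally, choose a Gram matrix $G(p)$ depending linearly on $p$. Then $f(p)-G(p)$ is the unique critical point of $K\mapsto\log\det(G(p)+K)$ on $\{K\in Z:G(p)+K\succ0\}$. It is nondegenerate, so it depends continuously on $p$ by the implicit function theorem.
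\end{proof}

\subsection{Explicit constants}\label{app:const}

With $a=\sqrt{22}/3$, we have
\[
f(x^6+y^6)=\begin{pmatrix}1&0&-1&0\\0&2&0&-1\\-1&0&2&0\\0&-1&0&1\end{pmatrix},\qquad
f(x^8+y^8)=\begin{pmatrix}1&0&-a&0&\frac13\\0&2a&0&-\frac83&0\\-a&0&\frac{14}3&0&-a\\0&-\frac83&0&2a&0\\\frac13&0&-a&0&1\end{pmatrix}.
\]
Indeed, these are positive definite Gram matrices of the two forms. Multiplying out shows that their inverses are the Hankel matrices $(c_{i+j})$ with
\[
c=(2,0,1,0,1,0,2)\qquad\text{and}\qquad c=(\tfrac52,0,\tfrac{3a}4,0,1,0,\tfrac{3a}4,0,\tfrac52),
\]
respectively. Hankel matrices are orthogonal to $Z$, so Proposition~\ref{prop:f} applies. Every network thus has error at least $2$ at $x^6+y^6$, and at least $2\sqrt{22}/3=3.1269\ldots$ at $x^8+y^8$. The second matrix is the exact form of the numerical solution reported by \citet{LH}.

\subsection{Degrees below six}\label{app:low}

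Corollary~\ref{cor:main} is false for $d\le2$. For $d=1$ the Gram matrix is unique, and $f$ is linear. For $d=2$, let $B_p$ be the symmetric $4$-linear form on $\R^2$ with $B_p(\vec u,\vec u,\vec u,\vec u)=p(\vec u)$, and define $G(p),K_0\in S^3$ by
\[
(\vec u^{[2]})^TG(p)\,\vec v^{[2]}=B_p(\vec u,\vec u,\vec v,\vec v),\qquad
(\vec u^{[2]})^TK_0\,\vec v^{[2]}=\det(\vec u,\vec v)^2 .
\]
The linear map $G$ and the constant map $K_0$ are equivariant, $G(p)$ is a Gram matrix of $p$, and $K_0$ spans the one-dimensional space $Z$. Hence $f(p)=G(p)+h(p)K_0$ for a scalar function $h$, which is invariant because $f$ is equivariant. So on quartics, $f$ is itself a sum of equivariant polynomials multiplied by invariants.

\end{document}
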